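# How Far E-IPFP Moves a Bayesian Net: Tight Bounds for a Small Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how badly E-IPFP can miss its goal of changing a Bayesian network (BN) as little as possible. Take a BN on $n$ binary variables whose table entries are at least a fixed $\delta<1/2$, and a constraint that moves the marginal of one variable by a small $\varepsilon$. The constraint can be met at I-divergence $\Theta(\varepsilon^2)$, and E-IPFP converges geometrically to a BN that meets it. We show that the I-divergence of this BN from the original is $\Theta(\varepsilon^2+n\varepsilon^4)$ in the worst case. For E-IPFP-SMOOTH with factor $\alpha$ and one constraint on a fixed number $r\ge2$ of variables, the worst case is $\Theta\big(\alpha^2\varepsilon^2/(1-\alpha)+n\alpha^4\varepsilon^4/(1-\alpha)^3\big)$, provided $\varepsilon/(1-\alpha)$ is small and $n$ is large compared with $\log(2/(1-\alpha))$.

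## 1 MINIMALITY OF E-IPFP

Let $P(x)=\prod_iP(x_i\mid\pi_i)$ be the distribution of a BN whose variables take the values $\pm1$, and let $R(y)$ be a distribution prescribed for a subset $y$ of them. Peng and Zhang [1] ask for a BN $P^*$ with three properties:

C1: $P^*(y)=R(y)$;

C2: $P^*$ has the same graph as $P$;

C3: subject to C1 and C2, the I-divergence $I(P^*\|P)=\sum_xP^*(x)\ln\frac{P^*(x)}{P(x)}$ is as small as possible.

Their algorithms start from $P_0=P$ and repeat the following round. With a single constraint, E-IPFP uses the target $R_t=R$ every time.

> ROUND($P_t$, $R_t$)
> 1. Form the weight $w_t=R_t(y)/P_t(y)$.
> 2. Put $\tilde P_t=w_tP_t$.
> 3. Return $P_{t+1}(x)=\prod_i\tilde P_t(x_i\mid\pi_i)$.

Without C2, iterative proportional fitting finds the closest distribution [3]. Peng and Ding [2, Section 4.1] assert that E-IPFP likewise attains the minimum in C3. Theorem 1 of [1] shows that $I(\tilde P_t\|P_t)$ never increases, but does not bound $I(P^*\|P)$. With one constraint, E-IPFP is the EM algorithm in the form studied in [4]. Work on EM such as [5, 6] concerns convergence and speed. In other settings, natural gradient steps are known to miss the closest solution [7]. We know of no earlier bounds on how much E-IPFP can lose in C3.

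We study the case most favorable to the algorithm. Fix $0<\delta<1/2$, and call a BN *$\delta$-positive* if every entry of its conditional probability tables is at least $\delta$. An *$(n,d)$-network* is a $\delta$-positive BN with at most $n$ variables and at most $d$ parents per variable. The *size* of a constraint is the total variation distance between $R$ and $P(y)$. The positive constants $c,C,\varepsilon_0$, and those implied by $O$, $\Theta$ and $\asymp$, depend only on $\delta$ and on a bound $r$ for $|y|$. We write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance.

**Theorem 1.** *Let $0<\varepsilon\le\varepsilon_0$, $n\ge1$ and $d\ge0$.*

*(a) For every $(n,d)$-network and every constraint of size $\varepsilon$ on one variable, the minimum in C3 lies between $2\varepsilon^2$ and $2\varepsilon^2/\delta$. E-IPFP converges geometrically to a BN $P^*$ satisfying C1 and C2, with $H(P^*,P)^2\le C\varepsilon^2$ and*
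$$I(P^*\|P)\le C\big(\varepsilon^2+\min(n,2^{Cd})\,\varepsilon^4\big).$$

*(b) For some such network and constraint,*
$$I(P^*\|P)\ge c\big(\varepsilon^2+\min(n,2^{cd})\,\varepsilon^4\big).$$

So the worst ratio to the optimum over all graphs is $\Theta(1+n\varepsilon^2)$. It is reached with $O(\log n)$ parents per variable, hence with tables of polynomial size, and $\delta$ may be as close to $1/2$ as we like. For fixed $\varepsilon$ no method could do worse in order of magnitude, since every distribution is within I-divergence $n\ln(1/\delta)$ of $P$.

### 1.1 The upper bound

A *row* is the distribution of a variable $x_i$ for one value $\pi$ of its parents. We write it as $e^{\lambda x_i}/(2\cosh\lambda)$ and call $\lambda$ its *parameter*. Its mean is $\tanh\lambda$. Changing $\lambda$ by $z$ changes each entry by a factor of at most $e^{2|z|}$. For parameters in a bounded range, the I-divergence of two rows is comparable to the squared difference of their parameters.

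Steps 2 and 3 make sense for any positive weight $w_t(x)$ normalized to mean 1. Let $E_t$ denote expectation under $P_t$. A round changes the parameter of row $(i,\pi)$ by
$$u_t(i,\pi)=\frac12\ln\frac{E_t[w_t\mid \pi,x_i=1]}{E_t[w_t\mid \pi,x_i=-1]},\qquad |u_t|\le h_t:=\frac12\ln\frac{\max w_t}{\min w_t}.\tag{1}$$
We call $h_t$ the *strength* of the round, and put $\Lambda_t=h_0+\dots+h_{t-1}$. If $\Lambda_\infty<\infty$, the tables converge.

For two BNs on the same graph, the chain rule reads
$$I(Q\|P)=\sum_{i,\pi}Q(\pi)\,I\big(Q(x_i\mid\pi)\,\|\,P(x_i\mid\pi)\big).\tag{2}$$
Put $D_t=I(\tilde P_t\|P_t)$. Averaging $\ln(P_{t+1}/P_t)$ under $\tilde P_t$ gives the standard identity
$$D_t=I(\tilde P_t\|P_{t+1})+\Delta_t,\qquad \Delta_t=\sum_{i,\pi}\tilde P_t(\pi)\,I\big(P_{t+1}(x_i\mid\pi)\,\|\,P_t(x_i\mid\pi)\big).\tag{3}$$
Theorem 1 of [1] is the statement $\Delta_t\ge0$. With Pinsker's inequality and $D_t\le\operatorname{Var}_tw_t$, it gives
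$$\|\tilde P_t-P_t\|_1,\ \|\tilde P_t-P_{t+1}\|_1\le\sqrt{2\operatorname{Var}_tw_t}.\tag{4}$$

Note that (3) weights each changed row by $\tilde P_t(\pi)$, whereas C3 weights it by $P^*(\pi)$. A similar mismatch is familiar in policy optimization [8]. It is the source of the term $n\varepsilon^4$.

**Lemma 1.** *Run rounds on an $(n,d)$-network with positive targets on $y$, where $|y|\le r$. Suppose $D_0\le\xi^2$ and $D_{t+1}\le D_t-\Delta_t$ for all $t$. Suppose also that either $|y|=1$ and $T=1$, or $T\ge1$ and $D_{t+1}\le(1-1/T)D_t$ for all $t$. If $T\xi$ is sufficiently small, then $D_t\to0$, the tables converge geometrically, and*
$$\Lambda_\infty\le CT\xi,\qquad H(P^*,P)^2\le CT\xi^2,\qquad I(P^*\|P)\le C\big(T\xi^2+\min(n,2^{Cd})\,T^3\xi^4\big).$$

**Proof.** Write $\|u\|_Q^2=\sum_{i,\pi}Q(\pi)u(i,\pi)^2$.

Suppose $\Lambda_t\le1$. Then $P_t$ is $\delta'$-positive for $\delta'=\delta e^{-2}$, so every assignment to $k$ variables has probability at least $(\delta')^k$. Since $D_t=I(R_t\|P_t(y))$, Pinsker's inequality gives $|w_t-1|\le C\sqrt{D_t}\le1/2$. Together with $D_t\le\operatorname{Var}_tw_t$ and (3), this yields
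$$h_t^2\asymp D_t,\qquad \Delta_t\asymp\|u_t\|_{P_t}^2.\tag{5}$$
If $y$ is one variable, each of its rows has $|u_t|=h_t$, so $\Delta_t\ge cD_t$. In both cases of the lemma, therefore, $D_{t+1}\le(1-c/T)D_t$. By induction, $\Lambda_t\le CT\xi\le1$ for all $t$, and $h_t$ decays geometrically.

Split time into windows of $\lceil T\rceil$ rounds. The $\Delta_t$ in window $k\ge0$ sum to at most $\xi^2e^{-ck}$. Cauchy–Schwarz in each window gives
$$\ell:=\sum_t\sqrt{\Delta_t}\le C\sqrt T\,\xi.$$
By (2) and (5), $H(P_t,P_{t+1})^2\le I(P_t\|P_{t+1})\le C\Delta_t$. Hence $H(P^*,P_t)\le C\ell$ for every $t$.

Now $P^*(\pi)\le2P_t(\pi)+2\big(\sqrt{P^*(\pi)}-\sqrt{P_t(\pi)}\big)^2$, and taking marginals does not increase $H$. Thus
$$\|u_t\|_{P^*}^2\le C\Delta_t+C\ell^2\sum_i\max_\pi u_t(i,\pi)^2.$$
The last sum is at most $nh_t^2$, and also at most $(\delta')^{-d}\|u_t\|_{P_t}^2$. It is therefore at most $Cn'D_t$, where $n'=\min(n,2^{Cd})$. By (2) and the triangle inequality,
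$$\sqrt{I(P^*\|P)}\le C\sum_t\|u_t\|_{P^*}\le C\ell\big(1+\sqrt{n'}\,T\xi\big).\qquad\square$$

### 1.2 A network that amplifies small weights

The next lemma is the main construction. Fix $0<\gamma\le1/10$ so small that rows with parameter in $[-\gamma,\gamma]$ have entries at least $\delta$.

**Lemma 2.** *Let $b>0$ be sufficiently small and let $M\ge2^{13}b^{-2}$. There is a $\delta$-positive BN $P$, with $O(M)$ variables and $O(\log M)$ parents per variable, and a function $V\in\{-1,0,1\}$ of $O(\log M)$ of its variables, with the following property. If every weight $w_t$ is a positive nondecreasing function of $V$ and $3b\le\Lambda_\infty\le\sqrt b$, then*
$$I(P^*\|P)\ge2^{-32}Mb^4.$$

The network has many fair bits $X_j$. The parents of $X_j$ cannot tell apart two situations. In the first, a pointer selects $j$ and $V$ copies $X_j$, so the rounds bias the rows of $X_j$ used there. In the second, the network is *armed* and uses these rows for all $j$ at once. The armed state must be rarer than a pointer while the rows are being biased, and much more common afterwards. We arrange this by letting it survive a stage of bits only if those bits look biased.

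The sharing of parents is in the manner of a Bloom filter [9]. The use of redundancy against noisy components goes back to von Neumann [10].

We use Hoeffding's inequality [11] in the following form. If each of $k$ variables with values $\pm1$ has conditional mean at most $\mu$ given the preceding ones, then for $z\ge0$ their average is at least $\mu+z$ with probability at most $e^{-kz^2/2}$. This follows from the independent case by stochastic domination. The lower tail is symmetric.

**Proof.** *Parameters.* Let $m$ be the power of 2 in $[2^{12}b^{-2},2^{13}b^{-2})$, and put $a=\log_2(4m)$. Let $L$ be the largest integer with $8^Lm\le M$. For $0\le s\le L$, put
$$N_s=8^sm,\qquad K_s=\lceil1536\gamma^{-2}\ln N_s\rceil,\qquad \tau_s=b(1+2^{-s}),\qquad \sigma_s=b\,2^{-s}/8,$$
and let $N=N_L$ and $K=K_L$.

Stage $s$ consists of $N_s$ bits $X_j$, divided into $\lceil N_s/K\rceil$ blocks of at most $K$ bits. The stage *passes* if the average of its bits is at least $\tanh\tau_s$.

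For each $s$, fix a family of $N_s^2$ subsets of $\{1,\dots,K_s\}$ such that $|A\setminus A'|\ge K_s/8$ for distinct members $A,A'$. Such a family exists because uniformly random subsets fail with probability at most $N_s^4e^{-K_s/32}<1$. Give the bits $X_j$ of stage $s$ distinct members $A_j$ of this family.

*An automaton.* Its states are idle, done$(\pm1)$, pointer$(j)$ for each bit $X_j$, and armed$(z)$ for integers $|z|\le N$. There are at most $N^2$ states. It reads the blocks in order, as follows.

- Pointer$(j)$ becomes done$(X_j)$ on the block containing $X_j$.
- Armed$(z)$ adds the sum of the block to $z$, and becomes idle if $z$ leaves its range. At the end of stage $s$, it becomes armed$(0)$ if the total is at least $N_s\tanh\tau_s$, and idle otherwise.
- In all other cases the state is unchanged.

The initial state is determined by $K$ fair root variables through a prefix code. One word of length $a+10$, the *seed*, gives armed$(0)$. For each $j$ in stage $s$, one word of length $a+4s$ gives pointer$(j)$. Everything else gives idle. The code exists by Kraft's inequality, since $\sum_sN_s2^{-a-4s}\le1/2$.

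*The network.* A bit is *aimed at* $\pm1$ if its row has initial parameter $\pm\gamma$. Assign to the states distinct sets from the family for $s=L$. A *register* with a given intended state consists of $K$ bits, aimed at $+1$ on that state's set and at $-1$ elsewhere. It is *read* as the state whose pattern is nearest in Hamming distance, with ties broken by a fixed rule.

The bits of register $U_0$ have the roots as parents, and its intended state is the initial state. For each block $k=1,2,\dots$, lying in stage $s$, we add three groups of variables.

1. A *filter* of $K_s$ bits with parents $U_{k-1}$. If $U_{k-1}$ reads as armed, all are aimed at $+1$. If it reads as pointer$(j)$ with $j$ in this block, they are aimed at $+1$ on $A_j$ and at $-1$ elsewhere. Otherwise all are aimed at $-1$.
2. The bits $X_j$ of the block. The parents of $X_j$ are the filter bits in $A_j$. All its rows start with parameter 0.
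3. A register $U_k$, whose parents are $U_{k-1}$ and the bits $X_j$ of the block. Its intended state is the automaton's successor of the state read from $U_{k-1}$.

Let $V=\pm1$ if the last register reads as done$(\pm1)$, and $V=0$ otherwise. There are at most $2N$ bits $X_j$ and at most $2N/K+L+1$ blocks. So there are $O(N)$ variables, each with at most $2K$ parents.

*Step 1: estimates valid for every $P_t$ and for $P^*$.* By (1), no parameter ever moves by more than $\sqrt b$. Since $K_s=O(s+\ln(1/b))$, for small $b$ we have
$$\chi_s:=e^{2\sqrt b\,K_s}\le2^{(s+1)/4}.$$
A product of at most $K_s$ table entries stays within a factor $\chi_s$ of its initial value. Also, every aimed bit keeps a mean of at least $\gamma/2$ in the direction of its aim.

The patterns of two states differ in at least $K/4$ places. By Hoeffding's inequality, a register is misread with probability at most $N^2e^{-\gamma^2K/32}\le N^{-46}$, whatever the earlier variables are. Hence
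$$\Pr(\text{some later register is misread}\mid\text{the variables so far})\le N^{-3}.\tag{6}$$

Let $j$ be in stage $s$. Consider the sets $A_j$ and $A_j\setminus A_{j'}$, for $j'\ne j$ in the same block. Each has at least $K_s/8$ elements. Call a parent value $\pi$ of $X_j$, and its row, *good* if the average of $\pi$ over each of these sets is at least $\gamma/4$. When the preceding register reads as armed,
$$\Pr(\text{the parent value of }X_j\text{ is not good})\le N_se^{-\gamma^2K_s/256}\le N_s^{-5}.\tag{7}$$

Finally, $\tanh'\ge1/2$ on $[0,3b]$. If all rows of the bits $X_j$ in stage $s$ have parameter at most $\tau_s-\sigma_s$, then, given the roots, the stage passes with probability at most
$$e^{-N_s\sigma_s^2/8}\le\rho_s:=e^{-8\cdot2^s}.\tag{8}$$

*Step 2: the rows of $X_j$ can hardly decrease.* We claim that the rows of a bit of $U_k$ always depend on its parents only through the intended state. This holds initially. Suppose it holds at time $t$. The variables after $U_k$ are independent of those before it given $U_k$, and $w_t$ is a function of the last register. So both expectations in (1) depend on the parents only through the intended state, and the claim holds at time $t+1$.

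It follows that the expectation of $w_t$, given all variables before $U_k$, is a function $F$ of the intended state of $U_k$.

Fix $X_j$ in block $k$ and a parent value $\pi$. Let $w_\pm$ be the values of $w_t$ at $V=\pm1$, and let $E_\pm=E_t[w_t\mid\pi,X_j=\pm1]$. Given $\pi$, the bit $X_j$ is independent of $U_{k-1}$ and of the other bits of its block. Hold those fixed and change $X_j$ from $-1$ to $+1$. The intended state of $U_k$ then does one of three things:

- it stays the same;
- it changes from done$(-1)$ to done$(+1)$;
- it changes among the armed and idle states, all of which lead to $V=0$ unless a register is misread.

By (6), $F$ decreases by at most $2N^{-3}(w_+-w_-)$ in each case. The same bound therefore holds for $E_--E_+$. Since $w_+/w_-=e^{2h_t}\le1+4h_t$ and $E_+\ge w_-$, we get
$$u_t(j,\pi)\ge-4N^{-3}h_t.\tag{9}$$

*Step 3: good rows increase at almost full speed for long enough.* Let $X_j$ be in block $k$ and stage $s$, and let $\pi$ be good. Consider a round with
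$$\Lambda_t\le\omega_s:=b\big(1+\tfrac74\,2^{-s}\big).$$
For $s\ge1$ we have $\omega_s=\tau_{s-1}-\sigma_{s-1}$. By (8), stage $s-1$ then passes with probability at most $\rho_{s-1}\le2^{-6s}$, given the roots.

Let $S$ be the state read from $U_{k-1}$. Unless a register is misread, $S$ is armed only if the seed was drawn and all earlier stages passed. So, for every $s\ge0$,
$$P_t(S\text{ is armed})\le\chi_s2^{-a-10-6s}+N^{-3},\qquad P_t(S=\text{pointer}(j))\ge\tfrac12\chi_s^{-1}2^{-a-4s}.$$

Under $P_0$, the probability of $\pi$ given $U_{k-1}$ has the same value $\nu$ whenever $S$ is armed or equals pointer$(j)$. For any other $S$, the aim is reversed on one of the sets in the definition of a good row. The probability is then at most $\nu e^{-\gamma^2K_s/16}\le\nu N_s^{-3}$. Under $P_t$, these probabilities have changed by a factor of at most $\chi_s$. Bayes' rule gives
$$P_t(S\ne\text{pointer}(j)\mid\pi)\le2\chi_s^4\,2^{a+4s}\big(2^{-a-10-6s}+2N_s^{-3}\big)\le2^{-8-s}+32m^{-2}16^{-s}\le2^{-7-s}.$$

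Conditioning also on $X_j$ does not change this probability. By (6), given $\pi$ and either value of $X_j$, we have $V=X_j$ with probability at least $1-\zeta$, where $\zeta=2^{-6-s}$. Therefore
$$E_+\ge(1-\zeta)w_++\zeta w_-\ge w_+e^{-2\zeta h_t},\qquad E_-\le w_-(1+4\zeta h_t),$$
and so
$$u_t(j,\pi)\ge(1-3\zeta)h_t\ge(1-2^{-s}/8)\,h_t.$$

We have $\omega_s<3b\le\Lambda_\infty$. Sum the last inequality up to and including the round that takes $\Lambda_t$ above $\omega_s$, and use (9) afterwards. The final parameter of every good row in stage $s$ is at least
$$(1-2^{-s}/8)\,\omega_s-4N^{-3}\sqrt b\ \ge\ \omega_s-\tfrac38b2^{-s}-\tfrac14b2^{-s}=\tau_s+\sigma_s.\tag{10}$$

*Step 4: the cost.* Under $P^*$, the seed has probability at least $\chi_0^{-1}2^{-a-10}\ge2^{-13}/m$. Given the seed, consider three kinds of failure.

- Some register is misread. By (6), this has probability at most $N^{-3}$.
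- Some $X_j$ gets a parent value that is not good while the state is armed. By (7), this has probability at most $\sum_sN_s^{-4}$.
- Some stage uses only good rows and does not pass. This has probability at most $\sum_s\rho_s$. To see this, replace $X_j$ by $+1$ in the sum whenever its row is not good, and apply (10) and Hoeffding's inequality.

These probabilities total less than $1/2$. If no failure occurs, the state stays armed throughout. So with probability at least $2^{-14}/m$, all $N$ bits of stage $L$ use good rows.

By (10), each such row has I-divergence at least $\frac12\tanh^2b\ge b^2/4$ from its initial fair row. Now (2) and $N>M/8$ give
$$I(P^*\|P)\ge2^{-16}Nb^2/m\ge2^{-32}Mb^4.\qquad\square$$

### 1.3 A constraint on one variable

We call the network of Lemma 2 the *core*. It remains to produce its weights from a constraint.

For a variable $Y$, let $\mu_t=E_tY$, and write the mean of the target $R_t(Y)$ as $\mu_t+e_t$. Then
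$$w_t=1+\kappa_t(Y-\mu_t),\qquad\kappa_t=e_t/(1-\mu_t^2).\tag{11}$$

**Lemma 3.** *For sufficiently small $\eta>0$ and all $n\ge1$, $d\ge0$, there is an $(n,d)$-network with a variable $Y$ for which the following hold.*

*(i) If $e_0,\dots,e_t$ are nonnegative with sum at most $4\eta$, then $e_t/2\le\mu_{t+1}-\mu_t\le e_t$.*

*(ii) If all $e_t$ are nonnegative and $2\eta\le\sum_te_t\le4\eta$, then $I(P^*\|P)\ge c\big(\eta^2+\min(n,2^{cd})\eta^4\big)$.*

**Proof.** Put $\beta=\gamma/2$, $b=\beta^2\eta/4$ and $M=c_1\min(n,2^{c_1d})$, for a small constant $c_1$.

*Case 1: $M<2^{13}b^{-2}$.* The bound in (ii) is then of order $\eta^2$. Let the network be a single fair variable $Y$. Then $\mu_{t+1}-\mu_t=e_t$, and Pinsker's inequality gives (ii).

*Case 2: $M\ge2^{13}b^{-2}$.* Take the core, add two fair roots $Z_1,Z_2$, and put $Z=Z_1Z_2$. Add a variable $Y$ whose parents are $Z_1,Z_2$ and the last register, with parameter $\beta Z+\beta^2V$. For small $c_1$ this is an $(n,d)$-network. The purpose of $Z$ is to keep a round from overshooting its target.

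Flipping both $Z_1$ and $Z_2$ is a symmetry of every round, so both stay fair. By (1), all rows of $Y$ move by the same amount. Hence the conditional mean of $Y$ has the form
$$f_t(Z,V)=\tanh(\varphi_t+\beta Z+\beta^2V).$$
Under the hypothesis of (i), induction with (11) gives $0\le\varphi_{t+1}-\varphi_t\le2e_t$ and $\varphi_{t+1}\le8\eta\le\beta$. In this range, $\tanh'\in[0.9,1]$ and $e_t\le\kappa_t\le1.1e_t$.

The network without $Y$ undergoes a round with weight $1+\kappa_t(f_t-\mu_t)$, whose standard deviation is at most $1.1\beta\kappa_t$. Let $\tilde E$ denote expectation under $\tilde P_t$. The part of the gap left after the round is
$$e_t-(\mu_{t+1}-\mu_t)=\tilde Ef_{t+1}-E_{t+1}f_{t+1}.$$
Write $f_{t+1}=\text{const}+\beta'Z+\psi(Z,V)$, where $0.9\beta\le\beta'\le\beta$ and $|\psi|\le\beta^2$. We have $E_{t+1}Z=0$ and
$$\tilde EZ=\kappa_tE_t[Zf_t]\in[0.9\beta\kappa_t,\ \beta\kappa_t].$$
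By (4), applied to the network without $Y$, the two expectations of $\psi$ differ by at most $2\beta^3\kappa_t$. The remaining gap thus lies between $0.6\beta^2\kappa_t$ and $1.2\beta^2\kappa_t$. This proves (i).

Averaging the weight over $Z$ shows that the core undergoes a round whose weight is a nondecreasing function of $V$. This weight lies in $[1/2,2]$, and $1.8\beta^2\kappa_t\le w_+-w_-\le2\beta^2\kappa_t$. Its strength is therefore between $0.4\beta^2e_t$ and $3\beta^2e_t$.

Under the hypothesis of (ii), the strengths sum to a value between $3b$ and $48b\le\sqrt b$. Lemma 2 gives $I(P^*\|P)\ge2^{-32}Mb^4$. Since $Mb^2\ge1$, this implies (ii). $\square$

**Proof of Theorem 1.** (a) Any solution has I-divergence at least $2\varepsilon^2$, by Pinsker's inequality. Shifting probability $\varepsilon$ in every row of the constrained variable satisfies C1 and C2. By (2), this costs at most $2\varepsilon^2/\delta$. Repairs confined to one table also appear in [2, 12].

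For E-IPFP, $D_0\le2\varepsilon^2/\delta$. Taking marginals and using (3),
$$D_{t+1}=I(R\|P_{t+1}(y))\le I(\tilde P_t\|P_{t+1})=D_t-\Delta_t.$$
Lemma 1 with $T=1$ gives the bounds, and $D_t\to0$ gives C1.

(b) Use Lemma 3 with $\eta=\varepsilon$, and let $R$ have mean $\mu_0+2\varepsilon$. Then $e_0=2\varepsilon$, and (i) gives $0\le e_{t+1}\le e_t/2$ by induction. So (ii) applies. $\square$

Taking smaller steps does not help. Suppose that in this example round $t$ aims at only a fraction $\theta_t\in(0,1]$ of the remaining gap to $R$, where $\sum_t\theta_t=\infty$. Induction with (i) shows that $\mu_t$ increases to the mean of $R$ and that $2\varepsilon\le\sum_te_t\le4\varepsilon$. The same lower bound follows.

## 2 SMOOTHED AND INCONSISTENT CONSTRAINTS

For constraints that the graph may be unable to represent, [1] proposes E-IPFP-SMOOTH. Given $0<\alpha<1$, it runs the same rounds with targets
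$$R_t=\alpha R_{t-1}+(1-\alpha)P_t(y),\qquad R_{-1}=R.$$
Theorem 2 of [1] states that it converges for a single constraint inconsistent with the graph. We determine how far from $P$ it can end. The answer changes as soon as the constraint involves two variables.

**Theorem 2.** *Fix $r\ge1$. Put $T=1$ if $r=1$, and $T=1/(1-\alpha)$ if $r\ge2$. Suppose $0<\varepsilon\le\varepsilon_0/T$, and put $\eta=\alpha\varepsilon$.*

*(a) Take any $(n,d)$-network and any constraint of size at most $\varepsilon$ on at most $r$ variables, consistent with the graph or not. E-IPFP-SMOOTH converges geometrically, with $H(P^*,P)^2\le CT\eta^2$ and*
$$I(P^*\|P)\le C\big(T\eta^2+\min(n,2^{Cd})\,T^3\eta^4\big).$$

*(b) Suppose $r=1$ or $\min(n,d)\ge C\ln(2T)$. For some such network and constraint,*
$$I(P^*\|P)\ge c\big(T\eta^2+\min(n,2^{cd})\,T^3\eta^4\big).$$
*If $r\ge3$, the constraint can be chosen inconsistent with the graph.*

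**Proof.** (a) The first target is within total variation $\eta$ of $P(y)$, so $D_0\le4\eta^2/\delta^r$. By convexity of the I-divergence and (3),
$$D_{t+1}\le\alpha I(R_t\|P_{t+1}(y))\le\alpha(D_t-\Delta_t).$$
Apply Lemma 1.

(b) *Case 1: $r=1$.* Use Lemma 3, and let $R$ have mean $\mu_0+2\varepsilon$. The definition of the targets gives
$$e_0=2\eta,\qquad e_{t+1}=\alpha\big(e_t-(\mu_{t+1}-\mu_t)\big).\tag{12}$$
By (i), $0\le e_{t+1}\le e_t/2$. So (ii) applies.

*Case 2: $r\ge2$.* We place the core behind a gate that is open with probability of order $1/T$. The gap then persists for about $T$ rounds.

Let $b=c_2T\eta$ and $M=c_1\min(n,2^{c_1d})$, for small constants $c_1,c_2$. If $M\ge2^{13}b^{-2}$, take the core of Lemma 2. Otherwise let the core be a single fair bit $V$.

Add $g\ge1$ fair roots, with $g$ chosen below, and call the gate *open* when they all equal $+1$. Make them additional parents of every core variable, with initial rows that ignore them. Add a fair root $Z$. Finally, add two variables $Y_1,Y_2$, each having as parents $Z$, the gate bits and the variables that determine $V$. Their parameters are $\gamma ZV$ and $\gamma Z$ when the gate is open, and both are 0 otherwise.

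Put $Y=Y_1Y_2$ and $\mu_t=E_tY$. Impose the constraint
$$R(y_1,y_2)=\tfrac14\big(1+(\mu_0+2\varepsilon)y_1y_2\big).$$
Flipping $Z,Y_1,Y_2$ together is a symmetry of the whole run. So $Z$ stays fair, the constraint has size $\varepsilon$, and (11) and (12) hold for $Y$. Lemma 1 gives $\sum_t|e_t|\asymp\Lambda_\infty=O(T\eta)$. By decreasing $\varepsilon_0$, we can thus keep all parameters as close to their initial values as we wish, independently of $g$ and of the core.

By (1), the new rows of $Y_1$ and $Y_2$ at a parent value depend only on $w_t$ and on their old rows at that value. The closed-gate rows therefore stay fair. When the gate is open, the conditional mean of $Y$ is a function $f_t(V)$. It stays close to $V\tanh^2\gamma$, so it is increasing in $V$, with $f_t(1)-f_t(-1)\asymp1$.

The remaining variables receive the weight
$$1+\kappa_t\big(\mathbf 1_{\rm open}\,f_t(V)-\mu_t\big).$$
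Let $Q_t$ be the distribution of the core given an open gate. It evolves by rounds of strength $\asymp|e_t|$, and their weights are nondecreasing functions of $V$ when $e_t\ge0$.

Let $p_t=P_t(\text{open})$. Each gate bit equals $+1$ with probability in $[1/3,2/3]$, and by (1) its parameter changes by $O(p_t|e_t|)$ in round $t$. Since $gp_t\le g(2/3)^g\le1$, we get $\ln(p_{t+1}/p_t)=O(|e_t|)$. In particular, $p_t\asymp2^{-g}$ throughout.

We have $\mu_t=p_tE_{Q_t}f_t(V)$. In one round, $f_t$ changes by $O(|e_t|)$ by (1), and $\|Q_{t+1}-Q_t\|_1=O(|e_t|)$ by (4). Hence
$$|\mu_{t+1}-\mu_t|\le C_1\,2^{-g}|e_t|,$$
where $C_1\ge1$ depends only on $\delta$.

Choose the least $g$ with $C_12^{-g}\le1/(2T)$. Then $g=O(\ln(2T))$, so the construction is an $(n,d)$-network. By (12) and induction, every $e_t$ is positive and
$$\alpha\Big(1-\frac1{2T}\Big)e_t\le e_{t+1}\le\alpha\Big(1+\frac1{2T}\Big)e_t.$$
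Since $\alpha=1-1/T$, it follows that $T\eta\le\sum_te_t\le4T\eta$.

The strengths of the rounds on $Q_t$ therefore sum to $\Theta(T\eta)$, with constants independent of $c_2$. Choosing first $c_2$ and then $\varepsilon_0$ small puts this sum in $[3b,\sqrt b]$.

For the large core, Lemma 2 gives $I(Q^*\|Q_0)\ge2^{-32}Mb^4$. For the single bit, the final parameter equals the sum of the strengths, so $I(Q^*\|Q_0)\ge cb^2$. In either case $I(Q^*\|Q_0)\ge c(b^2+Mb^4)$. By (2),
$$I(P^*\|P)\ge P^*(\text{open})\,I(Q^*\|Q_0)\ge\frac cT\big(b^2+Mb^4\big),$$
which is the claimed bound.

For the last assertion, carry out Case 2 with $\varepsilon/2$ in place of $\varepsilon$. Add an isolated fair variable $Y_3$, and replace the constraint by $R(y_1,y_2)(1+\varepsilon y_1y_3)/2$. This has size at most $\varepsilon$. It correlates $Y_1$ with $Y_3$, which the graph forbids. By induction, each target has the same marginal on $(Y_1,Y_2)$ as before and a fair marginal on $Y_3$. The run on the other variables is therefore unchanged. $\square$

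Smoothing thus protects C3 only by giving up C1. For a constraint on one variable, the I-divergence is $O(\varepsilon^2)$ on all $\delta$-positive networks with $n$ variables only if $\alpha=O\big((n\varepsilon^2)^{-1/4}\big)$. By the Hellinger bound, the marginal then moves by only $O(\alpha\varepsilon)$. Letting $\alpha$ decrease during the run, as suggested in [1], does not change this, because the proofs for $r=1$ use only its first value.

We have not determined the base of the exponential in $d$, nor the worst case for $r\ge2$ when $\varepsilon$ is large compared with $1-\alpha$. The constants in the lower bounds are very small, so the results describe growth with $n$ rather than the behavior of small networks such as the one tested in [2].
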